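\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bin}{\beta^{\mathrm{init}}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}

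\begin{document}

\title{\bf Anchor-Adjusted Model Selection: The Sharp Signal Strength under Arbitrary Factor Loadings and Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sign recovery in an $s$-sparse generalized linear model whose $p$ covariates share $K$ latent factors. The $n$ observations are strongly mixing, and the residual is only assumed to be uncorrelated with the factors and the idiosyncratic components. For a fixed number of pervasive factors and a nonlinear link, Fan, Ke and Wang proved sign consistency at signal strength $\sqrt{\log p/n}+p^{-1/2}$, under an irrepresentable condition and $s^4(\log p/n+1/p)\lesssim1$. We give a polynomial-time procedure that needs no irrepresentable condition and no condition on the loadings, and that allows $s+K$ to be linear in $n$ up to logarithms. If the mean function has $q\ge2$ bounded derivatives, the procedure is sign consistent at signal strength $\sqrt{\log p/n}+\{(s+K)/n\}^{q/2}$, up to logarithms. A lower bound shows that this is minimax optimal, up to logarithms, for every $q$ when $K=O(s)$. Thus selection at the parametric scale has a phase transition at $s\approx n^{1-1/q}$. For linear and logistic regression with bounded fourth moments we obtain the exact order $\sqrt{\log(n+p)/n}$ for $s+K$ up to $n^{1-\delta}$, for any $\delta>0$.
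\end{abstract}

\section{Introduction}

Economic and financial panels are hard for variable selection in two respects. Their series move together, and their observations are dependent over time. Co-movement tends to break the irrepresentable condition on which selection by the LASSO rests (Zhao and Yu, 2006). A usual description of it is the approximate factor model
\begin{equation}\label{factor}
x_t=Bf_t+u_t,
\end{equation}
with $K$ latent factors $f_t$, a $p\times K$ loading matrix $B$ and idiosyncratic components $u_t$.

Fan, Ke and Wang (2020), hereafter FKW, estimate $(f_t,u_t)$ by principal components and run an $L^1$-penalized regression on the estimates. Their method, FarmSelect, extends that of Kneip and Sarda (2011) to generalized linear models and time series. Their main theorem gives sign consistency when the nonzero coefficients exceed a multiple of $\sqrt{\log p/n}+p^{-1/2}$. It uses a fixed number of pervasive factors and an irrepresentable condition on $(u_t,f_t)$. For a nonlinear link it also restricts the sparsity to about $\min(n,p)^{1/4}$.

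A small example shows why principal components need conditions on $B$. Let one factor load on the first covariate only, and let that covariate be the only active one. As the loading grows, the leading principal component aligns with that covariate, and the adjustment removes the signal. We instead leave a few \emph{observed} covariates unpenalized and call them anchors. This does not change the model, so nothing is lost in identification. At most $2K$ anchors absorb the factors, whatever $B$ is, and a local search finds them without knowing $K$.

We combine the anchors with a reweighted $L^1$ iteration and a bias-corrected link. When the mean function has $q$ bounded derivatives, the resulting estimator is sign consistent at signal strength
\begin{equation}\label{headline}
\sqrt{\frac{\log p}{n}}+\Big(\frac{s+K}{n}\Big)^{q/2}
\end{equation}
up to logarithms, with $s+K$ nearly linear in $n$. The term $p^{-1/2}$, pervasiveness and the irrepresentable condition all disappear. We also show that no estimator can avoid the term $(s/n)^{q/2}$, even with independent data and an identity population Hessian. FKW's smoothness assumption is the case $q=2$, where the threshold is therefore $n^{-1/2}+s/n$ up to logarithms.

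Parts of this problem have been treated before. For linear models with pervasive factors, Fan, Lou and Yu (2024) obtain $L^2$ rates from independent data without an irrepresentable condition, and Fan, Masini and Medeiros (2023) treat time series. Kelner et al.\ (2024) allow arbitrary loadings and bound the prediction error for independent Gaussian data. Wong, Li and Tewari (2020) bound the estimation error of the LASSO under $\beta$-mixing. Loh and Wainwright (2017) recover the support of a generalized linear model without incoherence, from $n\gtrsim s^3\log p$ independent observations. For unpenalized $Z$-estimation in dimension $d$, the jackknife gives root-$n$ rates when $n\gg d^{3/2}$ (Lin et al., 2024). Rates of the form $n^{-1/2}+(d/n)^{q/2}$ are known for smooth functionals (Koltchinskii and Zhilova, 2021). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) reduce the bias of such functionals by Taylor expansion and sample splitting, and our corrected link builds on that idea. These works on bias reduction concern independent data and involve no selection. We know of no earlier upper or lower bound of the form \eqref{headline} for the present problem.

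Section 2 states the model and recalls the result of FKW. Section 3 describes the procedure. Section 4 gives a deterministic theorem, the main theorem and the lower bound. All proofs are in the appendices.

We write $P=n+p$, $L=\log P$ and $[m]=\{1,\dots,m\}$. The average over $t\in I$ is $\Eh_I$, the $k$th unit vector is $e_k$, and $[a]_r=\max\{-r,\min(a,r)\}$. The model may change with $n$, and limits are taken as $n\to\infty$. Constants $c,C$, and those implicit in $\lesssim$, depend only on the constants $q,\gamma,\kappa,M$ below and on tuning constants already fixed. ``With high probability'' means with probability tending to one.

\section{Problem Setup}

\subsection{Generalized linear model with latent factors}

We observe $(x_t,y_t)\in\R^p\times\R$ for $t\in[n]$, where $x_t$ follows \eqref{factor} and
\[
y_t=\mu(z_t)+\eta_t,\qquad z_t=x_t^T\beta^*,\qquad \mu=b'
\]
for a known convex function $b$. An intercept is a coordinate with zero loading and $u_{tk}=1$. Put $w_t=(u_t^T,f_t^T)^T$, $S=\supp(\beta^*)$, $s=|S|\ge1$ and $\beta_{\min}=\min_{k\in S}|\beta^*_k|$. Fix an integer $q\ge2$ and constants $\gamma\in(0,1]$ and $\kappa,M>0$.

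\begin{ass}[Dependence and tails]\label{a1}
The process $\{(w_t,\eta_t)\}_{t\in\mathbb Z}$ is strictly stationary, and $\E(\eta_tw_t)=0$. Its strong mixing coefficients satisfy $\alpha(i)\le M\exp(-\kappa i^\gamma)$. Each coordinate $Z$ of $(w_t,\eta_t)$ satisfies $\Pr(|Z|>x)\le M\exp(-\kappa x^\gamma)$ for $x>0$.
\end{ass}

\begin{ass}[Smoothness]\label{a2}
We have $b\in C^{q+1}(\R)$, $b''\ge0$, and $|b^{(k)}|\le M$ for $2\le k\le q+1$.
\end{ass}

\begin{ass}[Curvature]\label{a3}
We have $\E(w_tw_t^T)\preceq MI$ and $\E\{b''(z_t)w_tw_t^T\}\succeq\kappa I$. Moreover, either (i) $b''\ge\kappa$ on $\R$, or (ii) $\E(w_t^T\theta)^4\le M$ for every unit vector $\theta$.
\end{ass}

Nothing is assumed about $B$. Let $\sigma\in[1,L^{2/\gamma}]$ satisfy
\[
\cov\Big(\sum_{t=1}^k\eta_tw_t\Big)\preceq\sigma^2kI\qquad\text{for all }k\le n.
\]
Such a $\sigma$ always exists for large $n$ if $K\le n$. Indeed, for a unit vector $\theta$, truncating $\eta_t$ gives $\E(\eta_tw_t^T\theta)^2\lesssim L^{2/\gamma}$. Davydov's (1968) inequality
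\[
|\cov(Z_0,Z_i)|\le 12\,\alpha(i)^{1-2/a}\,(\E|Z_0|^a)^{2/a},\qquad a>2,
\]
with $Z_t=\eta_tw_t^T\theta$ and $a=4$, bounds the autocovariances by $CP\alpha(i)^{1/2}$. Their absolute sum is therefore $O(L^{3/\gamma})$. Under Assumption \ref{a3}(ii), the same inequality with $a=3$ allows $\sigma=O(1)$. The choice $\sigma=O(1)$ is also valid if $\eta_t$ has mean zero and bounded variance given $w_t$ and the past.

\subsection{The benchmark}

Theorem 4.2 and Lemma 4.1 of FKW (numbered as on arXiv) give sign consistency and an $L^\infty$ error bound at the scale $\eps_{\rm F}=\sqrt{\log p/n}+p^{-1/2}$. Their range of penalties is guaranteed to be nonempty when $s^2\eps_{\rm F}$ is small. For the linear model they need $s\eps_{\rm F}$ to be small. They also assume bounded entries of $w_t$, a bound on the $L^\infty$ norm of the inverse restricted Hessian, and the irrepresentable condition.

Their conditions include Assumption \ref{a1} and Assumption \ref{a2} with $q=2$, and they make $\E(w_tw_t^T)$ well conditioned. Hence they imply Assumption \ref{a3} for the linear model and for every strongly convex $b$.

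For logistic regression, Assumption \ref{a3} is an additional condition, which replaces their Hessian conditions. Given a well-conditioned $\E(w_tw_t^T)$, it holds in two standard cases. The first is that (ii) holds and $z_t=O_{\Pr}(1)$, by the Cauchy--Schwarz inequality. The second is that $|z_t|$ has a known constant bound, since $b$ can then be made strongly convex outside that range without changing the model.

\section{Anchor-adjusted regularized model selection}

Let $d\ge s+K$ be an integer supplied by the user. Corollary \ref{cor} gives a default value. Set
\[
\eps=\sigma\sqrt{L/n},\qquad r=L^{5/\gamma}\sqrt{d/n},\qquad m=q-1.
\]
The tuning parameters are
\begin{equation}\label{tuning}
\omega=C_0,\quad R=\lceil C_1L\rceil,\quad\lambda=C_2\eps,\quad\tau=C_3\lambda,\quad t_n=C_4(\eps+r^q),
\end{equation}
where $C_0,\dots,C_4$ are sufficiently large constants, chosen in this order. If a program below has no minimizer, the procedure returns zero.

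\subsection{Absorbing the factors}

Let $n_0=\lfloor n/(6q^q)\rfloor$, $I_0=[n_0]$ and $\Sh=\Eh_{I_0}x_tx_t^T$. Let $\mathrm{res}(k\mid T)$ be the mean squared residual on $I_0$ from the least squares regression of covariate $k$ on the covariates in $T$. Start from $T=\emptyset$, and make one of the following moves as long as one is available:
\begin{itemize}
\item add an index $k\notin T$ with $\mathrm{res}(k\mid T)>2\omega$;
\item delete an index $k\in T$ with $\mathrm{res}(k\mid T\setminus\{k\})<\omega/2$.
\end{itemize}
The final $T$ is the set of anchors. Local maximization of a determinant is borrowed from rank-revealing factorizations (Gu and Eisenstat, 1996) and volumetric spanners (Bhaskara, Mahabadi and Vakilian, 2023).

\begin{lem}\label{anchor}
The search stops after at most $n\log_2\max(1,\max_k\Sh_{kk}/\omega)$ moves, and then $\mathrm{res}(k\mid T)\le2\omega$ for all $k$. If $\max_k\Eh_{I_0}u_{tk}^2\le\omega/8$, then $|T|\le2K$.
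\end{lem}

\subsection{A corrected link}

Evaluating $\mu$ at a noisy estimate $a$ of $z_t$ creates a bias of the order of the squared error. We reduce it with $q$ auxiliary estimates $a_0,\dots,a_m$. Put $g_i=[a_i-a]_r$ and $c_k=(m-k)!/m!$, and define
\begin{equation}\label{link}
\widetilde\mu(a;a_0,\dots,a_m)=\sum_{U\subseteq[m]}c_{|U|}\,\mu^{(|U|)}(a)\prod_{i\in U}g_i-\mu'(a+g_0)\,\frac1m\sum_{i=1}^mg_i .
\end{equation}
Without clipping, the first sum is the polar form (Ramshaw, 1989) of a Taylor polynomial of $\mu$. When all arguments are close to $z_t$, the function $\widetilde\mu$ is affine in each of $a,a_1,\dots,a_m$ up to an error $O(r^q)$. Clipping makes $\widetilde\mu$ insensitive to auxiliary estimates that are far from $z_t$. Lemma \ref{linklem} states both properties.

\subsection{Methodology}

\emph{Step 1: Anchors and pilot.} Compute $T$ and
\[
\bin\in\argmin_\beta\big\{\Eh_{I_0}[b(x_t^T\beta)-y_tx_t^T\beta]+\lambda\|\beta\|_1\big\}.
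\]

\emph{Step 2: Reweighted fit.} This subroutine takes maps $G_R,\dots,G_1:\R^p\to\R^p$. A \emph{sweep} with active set $\A$ starts at $\beta_R=\bin$ and computes, for $j=R,\dots,1$,
\begin{equation}\label{sweep}
\beta_{j-1}\in\argmin_\beta\Big\{\tfrac12(\beta-\beta_j)^T\Sh(\beta-\beta_j)+G_j(\beta_j)^T\beta+j\lambda\|\beta_{(T\cup\A)^c}\|_1\Big\}.
\end{equation}
The first sweep uses $\A=\emptyset$. After each sweep, reset $\A=\{k:|(\beta_0)_k|>\tau\}$. The output is the vector $\beta_0$ of sweep number $\lceil\log_2p\rceil+2$. The update of $\A$ is the multi-stage convex relaxation of Zhang (2013); see also Zou and Li (2008).

\emph{Step 3: Recursion.} Take a complete $q$-ary tree of height $q-1$. Every leaf $\nu$ outputs $\beta^\nu=\bin$. An internal node $\nu$ has children $\nu_0,\dots,\nu_m$ and owns time intervals, called blocks, $I_{\nu,R},\dots,I_{\nu,1}$ with $|I_{\nu,j}|=\lfloor n_0/j^2\rfloor$. Its output $\beta^\nu$ is that of Step 2 with
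\[
G_j(\beta)=M^{-1}\,\Eh_{I_{\nu,j}}\,x_t\big\{\widetilde\mu(x_t^T\beta;\,x_t^T\beta^{\nu_0},\dots,x_t^T\beta^{\nu_m})-y_t\big\}.
\]
The blocks follow $I_0$ in time. Within the subtree of $\nu$, the subtrees of $\nu_0,\dots,\nu_m$ come first, in this order, and then $I_{\nu,R},\dots,I_{\nu,1}$. Each $I_{\nu,j}$ is preceded by an unused gap of its own length. The total length is at most $n$.

\emph{Step 4: Selection.} Obtain $\widehat\beta$ from the output of the root by setting to zero all entries of absolute value at most $t_n$.

Besides the anchor search and the pilot, the procedure solves $O(L^2)$ convex quadratic programs.

\section{Theoretical results}

\subsection{General results}

We begin with a deterministic statement about Step 2. Let $\ns{\cdot}$ be a norm with $\|v\|_2\lesssim\ns v$, and put
\[
J=S\cup T,\qquad N(v)=\ns v+\|v\|_1/\sqrt d .
\]
The iterates are compared with a reference path on $J$, which the procedure does not know.

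\begin{thm}\label{general}
Suppose $|J|\le2d$ and $R\lambda\sqrt d=o(r)$. Let $\beta^o_R,\dots,\beta^o_0$ be supported on $J$, with $N(\bin-\beta^o_R)\lesssim\lambda\sqrt d$ and $\min_{k\in S}|(\beta^o_0)_k|\ge2\tau$. Suppose that there are a constant $c_*\in(0,1)$ and numbers $h'=o(1)$ and $\rho\le\lambda\sqrt d/8$ such that the following hold for all $j\in[R]$, all $v$, and all $v'$ with $N(v')\le r$:
\begin{align}
v^T\Sh v&\ge\ns v^2-h'N(v)^2,\label{c1}\\
\big|v^T\{\Sh v'-G_j(\beta_j^o+v')+G_j(\beta^o_j)\}\big|&\le(1-c_*)\ns v\ns{v'}+h'N(v)N(v'),\label{c2}\\
\big|v^T\{\Sh(\beta^o_{j-1}-\beta^o_j)+G_j(\beta^o_j)\}\big|&\le\tfrac12j\lambda\|v_{J^c}\|_1+\rho N(v).\label{c3}
\end{align}
If $C_3$ and $n$ are large enough, all the programs \eqref{sweep} have minimizers, and the output $\beta$ of Step 2 satisfies
\[
N(\beta-\beta^o_0)\lesssim\rho+(1-c_*/2)^R\lambda\sqrt d .
\]
\end{thm}

\begin{rem}
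The bound has no shrinkage term of order $\lambda\sqrt s$. The reference path does not depend on $\A$, so the same data can be used in every sweep.
\end{rem}

\subsection{Selection under the approximate factor model}

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, with an arbitrary loading matrix $B$. Suppose that $s+K\le d$ and $dL^{20/\gamma}=o(n)$. Use the tuning \eqref{tuning}. If
\[
\beta_{\min}\ge3t_n=3C_4\bigg\{\sigma\sqrt{\frac Ln}+\Big(\frac{dL^{10/\gamma}}n\Big)^{q/2}\bigg\},
\]
then, with high probability, $\sign(\widehat\beta)=\sign(\beta^*)$ and
\[
\|\widehat\beta-\beta^*\|_\infty\lesssim\eps+r^q,\qquad
\|\widehat\beta-\beta^*\|_2\lesssim\sqrt s\,\eps+r^q,\qquad
\|\widehat\beta-\beta^*\|_1\lesssim s\eps+\sqrt s\,r^q .
\]
\end{thm}

The next choice of $d$ involves neither $s$ nor $K$, and it gives $r^q\le n^{-1/2}$.

\begin{cor}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold with $\sigma=O(1)$, and take $d=\lfloor n^{1-1/q}L^{-20/\gamma}\rfloor$. If $s+K\le d$ and $\beta_{\min}\ge C\sqrt{L/n}$, then $\widehat\beta$ is sign consistent. Its $L^\infty$, $L^2$ and $L^1$ errors are $O_{\Pr}(\sqrt{L/n})$, $O_{\Pr}(\sqrt{sL/n})$ and $O_{\Pr}(s\sqrt{L/n})$.
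\end{cor}

\begin{rem}
Linear and logistic regression satisfy Assumption \ref{a2} for every $q$. If $\log p=n^{o(1)}$, Corollary \ref{cor} therefore covers $s+K\le n^{1-\delta}$ in these models, for every fixed $\delta>0$. We have not optimized the constants or the powers of $L$, and we make no claim about performance in small samples.
\end{rem}

The theorem of FKW also excludes false selections and bounds the errors without a condition on $\beta_{\min}$. In their range of sparsity for nonlinear links, up to logarithms, this conclusion too holds without pervasiveness or irrepresentability. One debiasing step in the style of Javanmard and Montanari (2014) suffices.

\begin{prop}\label{nomin}
Let Assumptions \ref{a1}--\ref{a3} hold, with $s+K\le d$ and $d^4L^{20/\gamma}=o(n)$. There is an estimator $\check\beta$, computed from $p+1$ convex programs, such that $\supp(\check\beta)\subseteq S$ and $\|\check\beta-\beta^*\|_\infty\lesssim\eps$ with high probability.
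\end{prop}

\subsection{Optimality}

In the linear model with independent standard Gaussian covariates and noise, support recovery requires $\beta_{\min}\gtrsim\sqrt{\log(p-s)/n}$ (Wainwright, 2009). The second term of \eqref{headline} is necessary as well.

\begin{thm}\label{lower}
Fix $q\ge2$, and let $7\le s\le p$ and $s\log n=o(n)$. For large $n$ there are a function $b$ with $1/2\le b''\le3/2$ and $|b^{(k)}|\le1$ for $3\le k\le q+1$, and a law of $x$ on $\{-1,1\}^p$ with $\E xx^T=I$, that have the following property. Given $n$ independent observations from $y=b'(x^T\beta)+\eta$, with $\eta$ standard normal and independent of $x$,
\[
\inf_{\widehat S}\ \sup_\beta\ \Pr_\beta\{\widehat S\ne\supp(\beta)\}\ge\tfrac12-o(1).
\]
The supremum is over vectors $\beta$ that satisfy $b''(x^T\beta)=1$ almost surely and have at most $s$ nonzero entries, each of absolute value at least $c\{s/(n\log^2n)\}^{q/2}$.
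\end{thm}

\begin{rem}
These models satisfy Assumptions \ref{a1}--\ref{a3} with $K=0$ and $\sigma=1$. Their population Hessian is the identity, so a population irrepresentable condition would not help. Take $d\asymp s$ in Theorem \ref{main}. Then the two theorems determine the minimax signal strength over our class with $K=O(s)$: it is $n^{-1/2}+(s/n)^{q/2}$ up to powers of $L$.

The function $b$ in Theorem \ref{lower} depends on $(n,s)$. It defines a quasi-likelihood, as FKW's smoothness assumption permits, and need not be the cumulant function of an exponential family. We do not claim that the second term is sharp when $K\gg s$, or within the subclass given by Assumption \ref{a3}(ii).
\end{rem}

\appendix

\section{Some preliminary results}

Throughout this appendix the assumptions of Theorem \ref{main} hold, except the one on $\beta_{\min}$. Put
\[
\Lambda=CL^{1/\gamma},\qquad\ell=\lceil L^{3/\gamma}\rceil,\qquad h=\sqrt r .
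\]
We count $I_0$ as a block. There are $O(L)$ blocks, and every block and gap has length at least $cn/L^2\gg\ell$. The growth condition on $d$ and the bound $\sigma\le L^{2/\gamma}$ give
\begin{equation}\label{rates}
\ell r^2\to0,\qquad \ell\Lambda^2L^{3/2}\sqrt{d/n}\to0,\qquad R\eps\Lambda\sqrt d=o(r),\qquad r^2=o(\eps\sqrt d).
\end{equation}

\paragraph{Truncation.} Replace $(w_t,\eta_t)$ by zero whenever one of its coordinates exceeds $\Lambda$ in absolute value, and define $x_t,z_t,y_t$ from the new variables. If the constant in $\Lambda$ is large, the sample is unchanged with high probability. The new process is stationary, and its mixing coefficients are no larger. By the tail bound, it satisfies $\|\E\eta_tw_t\|_\infty\le P^{-5}$, and it satisfies Assumption \ref{a3} and the bound defining $\sigma$ up to constant factors. We work with this bounded process from now on.

\paragraph{Norms.} Let $\Sigma=\E x_tx_t^T$, $H=\E b''(z_t)x_tx_t^T$ and $\ns v=(v^T\Sigma v)^{1/2}$. Write $\theta(v)=(v^T,v^TB)^T$, so that $x_t^Tv=w_t^T\theta(v)$. Assumption \ref{a3} gives
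\[
\ns v\asymp\|\theta(v)\|_2\ge\|v\|_2,\qquad c\Sigma\preceq H\preceq M\Sigma .
\]
Since $\|B^Tv\|_1\le\sqrt K\|B^Tv\|_2$, we have
\begin{equation}\label{lift}
\theta(v)\in CN(v)\,\Ball,\qquad\text{where }\Ball=\{\theta\in\R^{p+K}:\|\theta\|_2\le1,\ \|\theta\|_1\le\sqrt d\}.
\end{equation}
None of these constants depends on $B$.

\paragraph{Decoupling.} Let $\F_t$ be generated by the process up to time $t$. Let $\E_t$ denote integration against a regular conditional law given $\F_t$. Ibragimov's (1962) inequality states that $|\cov(V,W)|\le4\alpha(\ell)\sup|V|\sup|W|$ if $V$ is $\F_{t-\ell}$-measurable and $W$ depends only on times from $t$ on. Taking $V$ to be a sign gives
\begin{equation}\label{ibr}
\E|\E_{t-\ell}W-\E W|\le4\alpha(\ell)\sup|W|,\qquad\text{and here }\alpha(\ell)\le Me^{-\kappa L^3}.
\end{equation}
Let $\Omega_1$ be the event that $|\E_{t-\ell}W-\E W|\le P^{-5}$ for all $t\le n$ and all $W$ of the following two kinds:
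\begin{itemize}
\item a monomial of degree at most four in $w_t$, possibly multiplied by $b''(z_t)$;
\item a monomial of degree at most two in $\sum_{t\le t'<t+i}\eta_{t'}w_{t'}$, where $i\le\ell$.
\end{itemize}
There are at most $P^C$ such variables, each bounded by $P^C$. Hence $\Pr(\Omega_1^c)\le e^{-cL^3}$ for large $n$.

For a random variable $Z$, let $\|Z\|_*$ be its moment norm of order $2\lceil L\rceil$. Markov's inequality gives
\begin{equation}\label{markov}
\Pr(|Z|>a\|Z\|_*)\le P^{-2\log a},\qquad a\ge1 .
\end{equation}

\begin{lem}\label{mart}
Let $Y_t$ be adapted to a filtration, with $|Y_t|\le1/(2\vartheta)$. For a lag $k\ge1$ and $x>0$, with probability at least $1-2ke^{-x}$,
\[
\Big|\sum_{t\in I}(Y_t-\E_{t-k}Y_t)\Big|\le\vartheta\sum_{t\in I}\E_{t-k}Y_t^2+kx/\vartheta .
\]
\end{lem}

\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the partial products of $\exp\{\pm\vartheta(Y_t-\E_{t-k}Y_t)-\vartheta^2\E_{t-k}Y_t^2\}$ form a supermartingale along each residue class modulo $k$. Apply Markov's inequality to each class and sign, and add the bounds.
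\end{proof}

\begin{lem}\label{score}
Let $I$ be a block, and let $\theta\in\Ball$ be $\F_{\min I-\ell}$-measurable. Let $V_t$ be $\F_t$-measurable with $|V_t|\lesssim r$. Then
\[
\big\|\Eh_I\,\eta_tw_t^T\theta\big\|_*+\big\|\Eh_I\{V_tw_t^T\theta-\E_{t-\ell}(V_tw_t^T\theta)\}\big\|_*\lesssim\sigma\sqrt{L/|I|}.
\]
\end{lem}

\begin{proof}
Both averages are bounded by $P$, so $\Omega_1^c$ contributes at most $Pe^{-cL^2}$ to their norms.

For the first average, cut $I$ into intervals of length $\ell$, the last possibly shorter. Let $Y_i$ be the sum of $\eta_tw_t^T\theta$ over the $i$th interval, so that $|Y_i|\le\ell\Lambda^2\sqrt d$. Condition on the process up to $\ell$ steps before that interval. On $\Omega_1$, the conditional mean of $Y_i$ is $O(P^{-3})$ and its conditional second moment is $O(\sigma^2\ell)$. Apply Lemma \ref{mart} with lag one to the odd and the even $i$ separately, with $\vartheta=\sigma^{-1}\sqrt{L/|I|}$. This choice is admissible by \eqref{rates}. Outside $\Omega_1^c$ and an event of probability $4e^{-x}$, the absolute value of the average is at most $C\sigma\sqrt{L/|I|}\,(1+x/L)$. Integrating in $x$ gives the claim.

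For the second average, $Y_t=V_tw_t^T\theta$ satisfies $|Y_t|\lesssim\Lambda\sqrt d$, and $\E_{t-\ell}Y_t^2\lesssim r^2$ on $\Omega_1$. Lemma \ref{mart} with lag $\ell$ and $\vartheta=\ell\sqrt{L/|I|}$ gives in the same way the bound $C(\ell r^2+1)\sqrt{L/|I|}$.
\end{proof}

The next proof adapts the multiscale use of Maurey's sampling argument in Haviv and Regev (2016) to conditional laws.

\begin{lem}\label{unif}
With high probability the following hold for every block $I$.

(i) For $g=1$ and for $g=b''$,
\[
\sup_{\theta\in\Ball}\big|\Eh_I\,g(z_t)(w_t^T\theta)^2-\E\,g(z_t)(w_t^T\theta)^2\big|\lesssim h .
\]

(ii) If $N(\Delta)\le h$, $N(\Delta')\le h$ and $v=\Delta-\Delta'$, then
\[
\Eh_I\{\mu(z_t+x_t^T\Delta)-\mu(z_t+x_t^T\Delta')\}\,x_t^Tv\ge c\ns v^2-ChN(v)^2 .
\]
\end{lem}

\begin{proof}
Rescale $g$ so that $0\le g\le1$. For $\theta\in\Ball$ define
\[
\widehat F(u)=\Eh_I\,g(z_t)1\{|w_t^T\theta|>u\},\qquad
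\overline F(u)=\Eh_I\,\E_{t-\ell}\big[g(z_t)1\{|w_t^T\theta|>u\}\big].
\]
Both vanish for $u\ge\Lambda\sqrt d$. Fix $u$ in the grid $\{h(1+h)^i:i\ge0\}\cap[h,\Lambda\sqrt d]$, and put $k_u=\lceil Cd\Lambda^2L/(hu)^2\rceil$. Let $\theta'$ be the average of $k_u$ independent draws from $\{0,\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_{p+K}\}$ with mean $\theta$. If $\|w\|_\infty\le\Lambda$, Hoeffding's inequality gives $\Pr_{\theta'}(|w^T(\theta'-\theta)|>hu)\le P^{-2}$. Therefore
\begin{equation}\label{sandwich}
1\{|w^T\theta|>u\}-P^{-2}\le\Pr_{\theta'}\{|w^T\theta'|>(1-h)u\}\le1\{|w^T\theta|>(1-2h)u\}+P^{-2}.
\end{equation}

The vector $\theta'$ lies in a set of at most $(2P+1)^{k_u}$ points that does not depend on $\theta$. For each point, apply Lemma \ref{mart} to $Y_t=g(z_t)1\{|w_t^T\theta'|>(1-h)u\}$, with lag $\ell$, $\vartheta=h$ and $x=Ck_uL$. With high probability, for all points, grid values and blocks,
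\[
|\Eh_IY_t-\Eh_I\E_{t-\ell}Y_t|\le h\,\Eh_I\E_{t-\ell}Y_t+\frac{C\ell k_uL}{h|I|}.
\]
The last term is at most $Cd\ell\Lambda^2L^4/(h^3u^2n)\lesssim h/(Lu^2)$, because $h^4=dL^{10/\gamma}/n$. Also $P^{-2}\lesssim h/(Lu^2)$.

Now average over $\theta'$, use \eqref{sandwich}, and pass from the grid to all $u$ by monotonicity. With $(F_1,F_2)$ equal to $(\widehat F,\overline F)$ in either order, we obtain
\[
F_1(u)\le(1+2h)F_2((1-3h)u)+Ch/(Lu^2),\qquad h\le u\le\Lambda\sqrt d,\quad\theta\in\Ball .
\]
Let $\phi$ be $\phi_1(u)=u^2$ or $\phi_2(u)=u^2\min(1,h|u|)$. Both satisfy $0\le\phi'(u)\le3u$ and $\phi(au)\le a^3\phi(u)$ for $u>0$ and $a\ge1$. Since $\log(\Lambda\sqrt d/h)\lesssim L$, integration gives
\[
\int_0^\infty\phi'F_1\le(1+Ch)\int_0^\infty\phi'F_2+Ch .
\]
On $\Omega_1$ we have $\int\phi_1'\overline F=\E g(z_t)(w_t^T\theta)^2+O(P^{-3})=O(1)$. This proves (i).

Under Assumption \ref{a3}(i), part (ii) follows from part (i) and \eqref{lift}. Under Assumption \ref{a3}(ii), the conditional fourth moments of $w_t^T\theta$ are bounded on $\Omega_1$. Thus $\int\phi_2'\overline F\lesssim h$, and so $\sup_{\theta\in\Ball}\Eh_I\phi_2(w_t^T\theta)\lesssim h$. Use the inequality $\min(1,h|a|)\,a'^2\le\phi_2(a)+\phi_2(a')$ with $a=x_t^T\Delta/h$ and $a'=x_t^Tv/N(v)$. It gives
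\[
\Eh_I\min(1,|x_t^T\Delta|)(x_t^Tv)^2\lesssim hN(v)^2,
\]
and the same holds for $\Delta'$. The difference quotient of $\mu$ in (ii) is at least $b''(z_t)-M\min(1,|x_t^T\Delta|)-M\min(1,|x_t^T\Delta'|)$. Part (i) with $g=b''$ completes the proof.
\end{proof}

By \eqref{lift} and polarization, part (i) implies
\begin{equation}\label{bilinear}
\big|(\Eh_I-\E)\,g(z_t)(x_t^Tv)(x_t^Tv')\big|\lesssim hN(v)N(v')\qquad\text{for all }v,v'.
\end{equation}

\begin{lem}\label{pilot}
With high probability, $\bin$ exists and $N(\bin-\beta^*)\lesssim\lambda\sqrt d$.
\end{lem}

\begin{proof}
Lemma \ref{score} and \eqref{markov} give $\|\Eh_{I_0}\eta_tw_t\|_\infty\lesssim\eps$ with high probability. Hence $|\Eh_{I_0}\eta_tx_t^Tv|\lesssim\eps(\|v\|_1+\sqrt K\ns v)$. Kelner et al.\ (2024) split the score in this way for linear models. Let $Q(v)$ be the increase of the pilot objective from $\beta^*$ to $\beta^*+v$. For large $C_2$,
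\[
Q(v)\ge\int_0^1\Eh_{I_0}\{\mu(z_t+ax_t^Tv)-\mu(z_t)\}x_t^Tv\,da+\tfrac12\lambda\|v\|_1-C\lambda\sqrt d\,\ns v .
\]
The integral is nonnegative, so $Q(v)\le0$ implies $N(v)\lesssim\ns v$. If also $N(v)\le h$, Lemma \ref{unif}(ii) bounds the integral below by $cN(v)^2$, and therefore $N(v)\le C'\lambda\sqrt d$. Thus $Q>0$ on the sphere $N(v)=2C'\lambda\sqrt d=o(h)$. By convexity, minimizers exist and lie inside this sphere.
\end{proof}

\begin{lem}\label{linklem}
(i) The function $\widetilde\mu(a;a_0,\dots,a_m)-\mu(a)$ is $Cr$-Lipschitz in each argument.

(ii) If $|\delta|,|\delta_0|,\dots,|\delta_m|\le r/2$, then
\[
\widetilde\mu(z+\delta;z+\delta_0,\dots,z+\delta_m)=\mu(z)+\{\mu'(z)+\pi_0\}\delta+\sum_{i=1}^m\pi_i\delta_i+O(r^q),
\]
where
\[
\pi_0=\sum_{k=1}^{m-1}\frac{\mu^{(k+1)}(z)}{k!}\delta_0^k,\qquad
\pi_i=-\frac{\pi_0}m+\sum_{\emptyset\ne U\subseteq[i-1]}c_{|U|+1}\,\mu^{(|U|+1)}(z)\prod_{k\in U}\delta_k\quad(i\ge1).
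\]
\end{lem}

\begin{proof}
Since $c_0=1$ and $c_1=1/m$, the difference in (i) equals $\{\mu'(a)-\mu'(a+g_0)\}m^{-1}\sum_{i\ge1}g_i$ plus the terms of \eqref{link} with $|U|\ge2$. Each term is a product of bounded Lipschitz factors, at least two of which are $O(r)$. This proves (i).

In (ii) no clipping occurs. For a polynomial $f$ of degree at most $m$, the function $\sum_Uc_{|U|}f^{(|U|)}(a)\prod_{i\in U}(a_i-a)$ is symmetric and multi-affine in $a_1,\dots,a_m$, and it equals $f$ on the diagonal. These properties determine it, so it does not depend on $a$. Let $f$ be the Taylor polynomial of $\mu$ at $z$ of degree $m$. Then $|\mu^{(k)}(z+\delta)-f^{(k)}(z+\delta)|\lesssim r^{q-k}$. Hence the first sum in \eqref{link} equals $\sum_Uc_{|U|}\mu^{(|U|)}(z)\prod_{i\in U}\delta_i+O(r^q)$. The rest of \eqref{link} equals $\{\mu'(z)+\pi_0\}(\delta-m^{-1}\sum_{i\ge1}\delta_i)+O(r^q)$. Add the two expressions and group the monomials with $|U|\ge2$ by the largest element of $U$.
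\end{proof}

\subsection*{Proof of Lemma \ref{anchor}}

The quantity $\det(\Sh_{TT})/\omega^{|T|}$ starts at one and at least doubles with each move. In particular $\Sh_{TT}$ stays nonsingular, so $|T|\le n$. Hadamard's inequality bounds the quantity by $\max(1,\max_k\Sh_{kk}/\omega)^n$. This proves the first claim.

At termination, $(\Sh_{TT}^{-1})_{kk}=1/\mathrm{res}(k\mid T\setminus\{k\})\le2/\omega$ for $k\in T$. Let $v_1,\dots,v_a$ be an orthonormal basis of the vectors supported on $T$ with $B^Tv=0$. Then $a\ge|T|-K$ and $x_t^Tv_i=u_t^Tv_i$. Therefore
\[
\sum_iv_i^T\Sh_{TT}v_i\le|T|\omega/8,\qquad\sum_iv_i^T\Sh_{TT}^{-1}v_i\le2|T|/\omega .
\]
Since $(v_i^T\Sh_{TT}v_i)(v_i^T\Sh_{TT}^{-1}v_i)\ge1$, the Cauchy--Schwarz inequality gives $a\le|T|/2$. Hence $|T|\le2K$.\qed

\section{Proofs of Section 4}

\subsection{Proof of Theorem \ref{general}}

Since $|J|\le2d$, we have $N(v)\le C\ns v+\|v_{J^c}\|_1/\sqrt d$. Consider a sweep with active set $\A$. Let $\mathcal E=(\A\triangle S)\setminus T$ and $e=|\mathcal E|^{1/2}$, and suppose that $e\le2\sqrt d$. Write $v_j=\beta_j-\beta^o_j$.

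First we study one step. For $\beta^o$ supported on $J$,
\begin{equation}\label{pen}
\|(\beta^o+v)_{(T\cup\A)^c}\|_1-\|\beta^o_{(T\cup\A)^c}\|_1\ge\|v_{J^c}\|_1-\|v_{\mathcal E}\|_1 .
\end{equation}
Suppose that
\begin{equation}\label{prem}
N(v_j)\le r,\qquad h'N(v_j)\le j\lambda\sqrt d/8 .
\end{equation}
Multiply the optimality condition of \eqref{sweep} by $v=v_{j-1}$, and use \eqref{c2}, \eqref{c3} and \eqref{pen}. This gives
\begin{equation}\label{basic}
v^T\Sh v+\tfrac14j\lambda\|v_{J^c}\|_1\le D_j\ns v,\qquad D_j=(1-c_*)\ns{v_j}+C_5\{h'N(v_j)+\rho+j\lambda e\}.
\end{equation}
The same inequality, with $v^T\Sh v$ halved, holds for every $v$ such that the objective at $\beta^o_{j-1}+v$ is at most its value at $\beta^o_{j-1}$.

Second we study one sweep. Define $u_R=C\lambda\sqrt d\ge N(v_R)$ and
\[
u_{j-1}=(1-c_*/2)u_j+2C_5(\rho+j\lambda e).
\]
Then $u_j\lesssim(j+1)\lambda\sqrt d$. We claim that $\ns{v_j}\le u_j$ and $N(v_j)\le C_6u_j$ for a constant $C_6\ge1$. Assume this for some $j\ge1$. For large $n$, \eqref{prem} holds and
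\[
D_j\le(1-3c_*/4)u_j+C_5(\rho+j\lambda e)\le Cj\lambda\sqrt d,
\]
where $C$ does not depend on $C_6$. Since $\Sh\succeq0$, either form of \eqref{basic} gives $N(v)\le C_6\ns v$; this fixes $C_6$. By \eqref{c1}, $v^T\Sh v\ge(1-h'C_6^2)\ns v^2$. The sublevel set above is therefore bounded, and a minimizer exists. For any minimizer, $(1-h'C_6^2)\ns{v_{j-1}}\le D_j$, so $\ns{v_{j-1}}\le u_{j-1}$. This proves the claim, and so
\begin{equation}\label{onesweep}
N(v_0)\lesssim\bar\rho+\lambda e,\qquad\text{where }\bar\rho=\rho+(1-c_*/2)^R\lambda\sqrt d\le2\lambda\sqrt d .
\end{equation}

Third we follow the active set. Every index $k$ in the set $\mathcal E$ of the next sweep has $|(v_0)_k|\ge\tau$. For large $C_3$, the next value of $e$ is therefore at most
\[
\|v_0\|_2/\tau\le(e+\bar\rho/\lambda)/2\le2\sqrt d .
\]
Initially $e\le\sqrt s$. In the last sweep, then, $e\le1/2+\bar\rho/\lambda$. Since $e=0$ or $e\ge1$, this gives $e\le2\bar\rho/\lambda$. Now apply \eqref{onesweep}.\qed

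\subsection{Proof of Theorem \ref{main}}

Let $\Omega_0$ be the event that $|T|\le2K$ and that Lemma \ref{unif}(i) holds for $I_0$. It belongs to $\F_{n_0}$. Lemma \ref{unif}(i) bounds $\max_k\Eh_{I_0}u_{tk}^2$ by a constant, so $\Pr(\Omega_0)\to1$ by Lemma \ref{anchor} when $C_0$ is large. On $\Omega_0$ we have $|J|\le2d$, and
\begin{equation}\label{sparse}
N(v)\lesssim\ns v,\qquad v^T\Sh v=\{1+o(1)\}\ns v^2\qquad\text{uniformly over }|\supp(v)|\le2d+1 .
\end{equation}
Let $\Pi$ be $(\Sh_{JJ})^{-1}$ padded with zeros on $\Omega_0$, and let $\Pi=0$ otherwise.

\paragraph{Step 1: Reference paths.} We define vectors $\Delta_{\nu,j}$ supported on $J$, from the leaves upward. For a leaf, $\Delta_{\nu,0}=0$. Fix an internal node $\nu$, and abbreviate $\Delta^{(i)}=\Delta_{\nu_i,0}$ and $\Delta_j=\Delta_{\nu,j}$.

Let $(x',z')$ be a copy of $(x_t,z_t)$ that is independent of the process, and let $\E'$ integrate over it. For $0\le i\le m$, put $A_i=\E'(\pi_i\,x'x'^T)$, where $\pi_i$ is evaluated at $z=z'$ and $\delta_k=[x'^T\Delta^{(k)}]_r$. The polynomials $\pi_i$ have no constant term, so
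\begin{equation}\label{Ai}
|v^TA_iv'|\lesssim r\ns v\ns{v'} .
\end{equation}
The matrix $A_0$ depends only on $\Delta^{(0)}$. For $i\ge1$, the matrix $A_i$ depends only on $\Delta^{(0)},\dots,\Delta^{(i-1)}$.

Start from $\Delta_R=0$. Given $\Delta_j$, put $\delta_t=x_t^T\Delta_j$ and $\delta_{ti}=x_t^T\Delta^{(i)}$ for $t\in I_{\nu,j}$. Let $\chi_t$ indicate that all these numbers lie in $[-r/2,r/2]$. With $\pi_i$ evaluated at $(z_t,\delta_{t0},\dots,\delta_{tm})$, define
\begin{align*}
V_t&=\chi_t\Big[\{\mu'(z_t)+\pi_0\}\delta_t+\sum_{i=1}^m\pi_i\delta_{ti}\Big],&
\xi_j&=\Eh_{I_{\nu,j}}\{\eta_tx_t-V_tx_t+\E_{t-\ell}(V_tx_t)\},\\
\zeta_j&=(H+A_0)\Delta_j+\sum_{i=1}^mA_i\Delta^{(i)}-\xi_j,&
\Delta_{j-1}&=\Delta_j-M^{-1}\Pi\zeta_j .
\end{align*}
Note that $|V_t|\lesssim r$, and that $\Delta_{j-1}$ is measurable at the end of $I_{\nu,j}$. The paths do not depend on $\lambda$ or $\tau$, and they vanish off $\Omega_0$.

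\paragraph{Step 2: Linear functionals of the paths.} Let $\G_\nu$ be the $\sigma$-field of the process up to $\ell$ steps before the first block in the subtree of $\nu$. Call a random vector $g$ \emph{admissible for $\nu$} if it is measurable with respect to $\G_\nu$ and $\Delta^{(0)}$, and if, on $\Omega_0$, $|g^Tv|\le\ns v$ for all $v$ supported on $J$. We claim that
\begin{equation}\label{light}
\|g^T\Delta_{\nu,j}\|_*\lesssim(j+1)\eps\qquad\text{for all admissible }g .
\end{equation}

The proof is by induction on the height of $\nu$. On $\Omega_0$, the matrix $D=I-M^{-1}\Pi(H+A_0)$ acts on the vectors supported on $J$ and is self-adjoint for the inner product given by $\Sh$. By \eqref{sparse}, \eqref{Ai} and $c\Sigma\preceq H\preceq M\Sigma$, its norm there is at most $1-c$. Unrolling the recursion gives
\[
g^T\Delta_j=\sum_{k=j+1}^R\Big\{g_k^T\xi_k-\sum_{i=1}^m(A_ig_k)^T\Delta^{(i)}\Big\},\qquad g_k=M^{-1}D^{k-j-1}\Pi g .
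\]
We have $N(g_k)\lesssim(1-c)^{k-j}$, and $g_k$ is determined by $\G_\nu$ and $\Delta^{(0)}$. Lemma \ref{score} and \eqref{lift} therefore give $\|g_k^T\xi_k\|_*\lesssim(1-c)^{k-j}k\eps$.

If the children are leaves, the other terms vanish. Otherwise the order of the blocks makes $A_ig_k$ measurable with respect to $\G_{\nu_i}$ for each $i\ge1$. By \eqref{Ai} and the induction hypothesis, $\|(A_ig_k)^T\Delta^{(i)}\|_*\lesssim r(1-c)^{k-j}\eps$. Summing over $k$ proves \eqref{light}.

The same recursion and the bound $|v^T\xi_k|\lesssim\Lambda^2\sqrt d\,N(v)$ show that $\|\theta(\Delta_{\nu,j})\|_2\lesssim\Lambda^2\sqrt d$ always holds. In particular this norm is at most $P$.

\paragraph{Step 3: Consequences.} The following statements hold with high probability, for all $\nu$ and $j$ simultaneously.

(a) \emph{We have $\|\Delta_{\nu,0}\|_\infty\lesssim\eps$ and $N(\Delta_{\nu,j})\lesssim R\eps\sqrt d=o(r)$.} Apply \eqref{light} and \eqref{markov} to the coordinates of $\Delta_{\nu,j}$ in the standard basis and in a $\Sigma$-orthonormal basis of the vectors supported on $J$.

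(b) \emph{The vector $(I-\Sh\Pi)\zeta_j$ vanishes on $J$, and its other entries are $O(j\eps)$.} For $k\notin J$, its $k$th entry is $a_k^T\zeta_j$, where $a_k=e_k-\Pi\Sh e_k$. On $\Omega_0$,
\[
a_k^T\Sh a_k=\mathrm{res}(k\mid J)\le\mathrm{res}(k\mid T)\le2\omega,
\]
so $N(a_k)\lesssim1$ by \eqref{sparse}. This is the step that needs the anchors. Set $a_k=0$ off $\Omega_0$. Up to constant factors, $(H+A_0)a_k$ is admissible for $\nu$, and $A_ia_k$ is admissible for each internal child $\nu_i$ with $i\ge1$. Now \eqref{light} and Lemma \ref{score} give $\|a_k^T\zeta_j\|_*\lesssim j\eps$. Apply \eqref{markov}.

(c) \emph{All $\chi_t$ equal one.} Let $\Delta$ be $\Delta_j$ or one of the $\Delta^{(i)}$. Given $x'$, the vector $x'/(C\Lambda\sqrt d)$ is admissible. Hence $\|x'^T\Delta\|_*\lesssim R\eps\Lambda\sqrt d=o(r)$. For $t\in I_{\nu,j}$, the vector $\Delta$ is $\F_{t-\ell}$-measurable. Expand $\{w_t^T\theta(\Delta)\}^{2\lceil L\rceil}$ into monomials and apply Ibragimov's inequality to each. The expectation differs from that of $(x'^T\Delta)^{2\lceil L\rceil}$ by at most $P^{CL}\alpha(\ell)\le e^{-cL^3}$. Thus $\|x_t^T\Delta\|_*=o(r)$ as well. By \eqref{markov},
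\begin{equation}\label{tiny}
\Pr(|x_t^T\Delta|>r/2)+\Pr(|x'^T\Delta|>r/2)=O(P^{-a})\qquad\text{for every fixed }a .
\end{equation}

(d) \emph{For all $v$,}
\[
\Big|v^T\Big\{\Eh_{I_{\nu,j}}\E_{t-\ell}(V_tx_t)-(H+A_0)\Delta_j-\sum_{i=1}^mA_i\Delta^{(i)}\Big\}\Big|\le r^qN(v).
\]
To see this, make three changes to the vector $\E_{t-\ell}(V_tw_t)$. First delete $\chi_t$. What remains is a polynomial of bounded degree in the $\F_{t-\ell}$-measurable vectors $\theta(\Delta_j)$ and $\theta(\Delta^{(i)})$. Its coefficients are conditional expectations of functions of $w_t$. Next replace these by unconditional expectations, that is, replace $\E_{t-\ell}$ by $\E'$. Finally clip the arguments of the $\pi_i$.

All variables involved are bounded by $P^C$. By \eqref{tiny}, \eqref{ibr} and \eqref{tiny} respectively, each change has expected Euclidean norm $O(P^{-a})$ for every fixed $a$. Apply Markov's inequality and take the inner product with $\theta(v)$.

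\paragraph{Step 4: Tracking the paths.} Work on $\Omega_0$ and on the events of Step 3 and of Lemmas \ref{unif} and \ref{pilot}. The rest of the proof is deterministic. Put $v^\nu=\beta^\nu-\beta^*-\Delta_{\nu,0}$. We show that
\begin{equation}\label{strong}
N(v^\nu)\lesssim r^{k+1}\qquad\text{for every node $\nu$ of height }k\le q-1 .
\end{equation}
For leaves this follows from Lemma \ref{pilot}. For a node of height $k\ge1$, we apply Theorem \ref{general} with $\beta^o_j=\beta^*+\Delta_j$.

Lemma \ref{pilot} gives the initial condition, and \eqref{rates} gives $R\lambda\sqrt d=o(r)$. By (a) and $\beta_{\min}\ge3t_n$, the entries of $\beta_0^o$ on $S$ are at least $2\tau$ in absolute value when $C_4$ is large. Condition \eqref{c1} follows from \eqref{bilinear}.

Next we check \eqref{c2}. Let $N(v')\le r$ and $I=I_{\nu,j}$. Let $s_t\in[0,M]$ be the difference quotient of $\mu$ between $x_t^T\beta_j^o$ and $x_t^T(\beta_j^o+v')$. Lemma \ref{linklem}(i) and \eqref{bilinear} give
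\[
v^T\{\Sh v'-G_j(\beta^o_j+v')+G_j(\beta^o_j)\}=\Eh_I(1-s_t/M)(x_t^Tv')(x_t^Tv)+O\{hN(v)N(v')\}.
\]
By (a) and Lemma \ref{unif},
\[
\Eh_I(1-s_t/M)^2(x_t^Tv')^2\le\Eh_I(1-s_t/M)(x_t^Tv')^2\le(1-c)\ns{v'}^2+ChN(v')^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{c2} with $h'=C\sqrt h$. The constant $c_*$ depends only on $\kappa$ and $M$.

It remains to check \eqref{c3}. We have $x_t^T\beta^{\nu_i}=z_t+\delta_{ti}+x_t^Tv^{\nu_i}$. By (c) and both parts of Lemma \ref{linklem},
\[
\widetilde\mu(x_t^T\beta_j^o;x_t^T\beta^{\nu_0},\dots,x_t^T\beta^{\nu_m})-y_t=V_t-\eta_t+O\Big(r^q+r\sum_{i=0}^m|x_t^Tv^{\nu_i}|\Big).
\]
Multiply by $x_t^Tv$ and average over $I$. Then (d), the Cauchy--Schwarz inequality, \eqref{bilinear} and the induction hypothesis give
\[
|v^T\{MG_j(\beta^o_j)-\zeta_j\}|\lesssim(r^q+r\cdot r^k)N(v)\lesssim r^{k+1}N(v).
\]
Also $\Sh(\beta^o_{j-1}-\beta_j^o)=-M^{-1}\Sh\Pi\zeta_j$. The constant in (b) does not depend on $C_2$. Hence, for large $C_2$, \eqref{c3} holds with $\rho=Cr^{k+1}$, and $\rho=o(\lambda\sqrt d)$ by \eqref{rates}. For large $C_1$ we have $(1-c_*/2)^R\le P^{-q}\le r^q$. Theorem \ref{general} now yields \eqref{strong}.

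\paragraph{Step 5: Thresholding.} At the root, $\beta^\nu-\beta^*=\Delta_{\nu,0}+v^\nu$, with $\|\Delta_{\nu,0}\|_\infty\lesssim\eps$ and $\|v^\nu\|_2\lesssim r^q$. These constants do not depend on $C_4$, so $\|\beta^\nu-\beta^*\|_\infty\le t_n$ for large $C_4$. Since $\beta_{\min}\ge3t_n$, thresholding keeps exactly the coordinates in $S$, with their correct signs. Restricting the decomposition to $S$ gives the three error bounds.\qed

\subsection{Proof of Proposition \ref{nomin}}

Let $I$ consist of the last $n_0$ time points, and put $\Delta=\bin-\beta^*$. By Lemma \ref{pilot},
\[
N(\Delta)\lesssim\eps\sqrt d,\qquad\|\Delta\|_1\lesssim d\eps,\qquad\max_t|x_t^T\Delta|\lesssim\Lambda d\eps=o(d^{-1/2}).
\]
Define
\[
\widehat H=\Eh_{I_0}\,b''(x_t^T\bin)x_tx_t^T,\qquad\overline H=\Eh_I\int_0^1b''(z_t+ax_t^T\Delta)\,da\;x_tx_t^T .
\]
Lemmas \ref{score} and \ref{unif} also hold for $I_0$ and $I$ with $d^2$ in place of $d$. The corresponding norm is $N'(v)=\ns v+\|v\|_1/d$, and the corresponding $h$ is $(d^2L^{10/\gamma}/n)^{1/4}=o(d^{-1/2})$. Thus the bilinear forms of $\widehat H-H$ and $\overline H-H$ are bounded by $o(d^{-1/2})N'(v)N'(v')$.

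For $k\in[p]$, let $a_k$ minimize $a^T\widehat Ha/2-e_k^Ta+\|a\|_1/d$. Where this objective is nonpositive, $\|a\|_1\le d\,|e_k^Ta|$. There $N'(a)\lesssim\ns a$, so $a^T\widehat Ha\ge c\ns a^2$, and hence $N'(a)\lesssim1$. Thus $a_k$ exists and $N'(a_k)\lesssim1$. Optimality gives $\|\widehat Ha_k-e_k\|_\infty\le1/d$. The estimate $\bin_k+\Eh_I\,a_k^Tx_t\{y_t-\mu(x_t^T\bin)\}$ of $\beta_k^*$ has error
\[
(e_k-\widehat Ha_k)^T\Delta+a_k^T(\widehat H-\overline H)\Delta+\Eh_I\,\eta_tx_t^Ta_k .
\]
The first two terms are $O(\eps)$ by the bounds above. For the third, apply Lemma \ref{score} and \eqref{markov} to the $\F_{n_0}$-measurable vectors $a_k1\{N'(a_k)\le C\}$. It is $O(\eps)$ for all $k$ with high probability. Hard thresholding at $C\eps$ gives $\check\beta$.\qed

\subsection{Proof of Theorem \ref{lower}}

The construction combines incidental parameters (Neyman and Scott, 1948) with priors whose moments match (Lepski, Nemirovski and Spokoiny, 1999).

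First we choose the design. Let $k\ge4$ be the largest power of two with $k\le s-3$. Let $W$ be the $k\times k$ Sylvester--Hadamard matrix, so that $W^TW=kI$ and $W\mathbf 1=ke_1$. Let $G$ be uniform on $[k]$, and let $\epsilon_1,\epsilon_2$ be random signs, all independent. The vector $x$ consists of $\epsilon_1\epsilon_2$, $\epsilon_1$, $\epsilon_2$, row $G$ of $W$, and $p-k-3$ further independent signs. Then $\E xx^T=I$.

Second we choose the link. Put
\[
D=\lceil\log n\rceil,\qquad a=\frac1{2\lceil D\sqrt{n/k}\rceil},\qquad\delta=c'a^q\asymp\Big(\frac s{n\log^2n}\Big)^{q/2}.
\]
Fix a smooth $4$-periodic function $\psi$ that equals $1$ near $\pm3/2$ and $-1$ near $\pm1/2$. Fix a smooth $1$-periodic function $g$ that equals $0$ near $0$ and $1$ near $1/2$. Let $b$ be an antiderivative of
\[
\mu(z)=z-\delta\,\psi(z)\,g(z/a).
\]
For $1\le j\le q$, the $j$th derivative of $\mu(z)-z$ is $O(c'a^{q-j})$. The required bounds on $b$ therefore hold for small $c'$.

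Third we choose two priors, indexed by $\iota\in\{0,1\}$. Under prior $\iota$, the variables $\zeta_1,\dots,\zeta_k$ are independent. Each equals $ia/2$ with probability $2^{1-D}\binom Di$, for $0\le i\le D$ with $i\equiv\iota\pmod2$. Set
\[
\beta=(\iota\delta,\ 1,\ 1/2,\ \mathbf 1+W^{-1}\zeta,\ 0).
\]
We have $0\le\zeta_j\le\sqrt{k/n}/4\to0$ and $\|W^{-1}\zeta\|_\infty\le\|\zeta\|_\infty$. Hence all nonzero entries of $\beta$ are at least $\delta$, and $\supp(\beta)$ determines $\iota$. Moreover,
\[
x^T\beta=z_0+\zeta_G+\iota\delta\epsilon_1\epsilon_2,\qquad z_0=\epsilon_1+\epsilon_2/2+k\,1\{G=1\}.
\]
Here $z_0/a$ is an integer, $k$ is a multiple of four, and $\delta/a\to0$. So $\psi(z)=\epsilon_1\epsilon_2$ and $g(z/a)=\iota$ for all $z$ near $x^T\beta$. Under both priors, therefore,
\[
b''(x^T\beta)=1,\qquad y=z_0+\zeta_G+\eta .
\]

Finally we compare the two mixtures, conditionally on the covariates. Let $n_j$ count the observations with $G=j$. Since $k\log n=o(n)$, Chernoff's bound gives $\max_jn_j\le2n/k$ with high probability. The groups are independent. A sufficient statistic for a nonempty group $j$ is normal with variance one and mean $\sqrt{n_j}\,\zeta_j\in[0,1]$.

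The two priors on this mean have the same moments of every order $l<D$, because $\sum_i(-1)^i\binom Dii^l=0$. Their higher moments differ by at most one. Let $f_0,f_1$ be the two mixture densities, and let $\varphi$ be the standard normal density. Expansion in Hermite polynomials gives
\[
\Big(\int|f_0-f_1|\Big)^2\le\int\frac{(f_0-f_1)^2}\varphi\le\sum_{l\ge D}\frac1{l!}\le\frac2{D!}.
\]
The total variation distance between the two laws of the sample is thus at most $k\sqrt{2/D!}+o(1)=o(1)$. Every test of $\iota$ has average error at least $1/2-o(1)$, and so does every estimator of the support.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. \emph{NeurIPS}.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

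Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics} 216. arXiv:1612.08490.

Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? \emph{J. Amer. Statist. Assoc.} 119. arXiv:2203.01219.

Fan, J., Masini, R. and Medeiros, M. (2023). Bridging factor and sparse models. \emph{Ann. Statist.} 51.

Gu, M. and Eisenstat, S. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. \emph{SODA}.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

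Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. \emph{Ann. Statist.} 39.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

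Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Ramshaw, L. (1989). Blossoms are polar forms. \emph{Comput. Aided Geom. Design} 6.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Ann. Statist.} 48.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36.

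\endgroup
\end{document}
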